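\documentclass[12pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Nonlinear Codes Can Reach the Capacity of\\ Wiretap Networks of Type II\\ with Exponentially Shorter Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study perfectly secure multicast at the maximum rate $k=n-\mu$ over an acyclic network with min-cut $n$, where a wiretapper reads any $\mu$ edges and only the source uses randomness. Linear codes achieve this rate when the packets are long enough. We show that nonlinear codes can achieve it with exponentially shorter packets. For every $k\ge2$ and every $\mu$, we construct a network with $O(n\mu^2)$ edges on which a nonlinear code uses packets of $O(\log n)$ bits, whereas every linear code needs $\Omega(\sqrt\mu)$ bits. The lower bound covers scalar and vector codes over all finite fields, and additive codes over all finite abelian groups. The same gap occurs between linear codes in any one prescribed characteristic and linear codes in all the others. We also show that, for $k\ge\sqrt\mu$, no nonlinear encoder at the source avoids the $\Omega(\sqrt\mu)$ bound on these networks if the intermediate nodes combine packets with scalar coefficients.
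\end{abstract}

\section{Introduction}
Suppose that a source sends a message to $t$ receivers over an acyclic network $G=(V,E)$ with unit capacity edges, and that a wiretapper may read any $\mu$ of the edges. If the min-cut to each receiver is $n$, then $k=n-\mu$ symbols, and no more, can be delivered with perfect secrecy. Cai and Yeung \cite{CY} showed that a linear code over a large enough field achieves this rate. In this paper, we ask whether linear codes also achieve it with packets of nearly the smallest possible length.

Without a wiretapper, a linear code achieves rate $n$ over any field with at least $t$ elements \cite{Ahl,Li,Jaggi}. The known secure codes use much larger alphabets. Feldman \emph{et al.} \cite{Feldman} showed that securing a given network code at full rate may require a large field, and that the field can be reduced by giving up some rate. El Rouayheb, Soljanin and Sprintson \cite{ESS} viewed the problem as a network version of the wiretap channel of type II of Ozarow and Wyner \cite{OW}. By combining a coset code at the source with a suitable linear network code, they proved that a field with at least $\binom{|E|-1}{\mu-1}+t$ elements suffices. Guang and Yeung \cite{GY} obtained smaller fields by exploiting the topology. Silva and Kschischang \cite{SK} used rank-metric codes to secure any linear network code with packets of $n$ field elements. All these schemes are linear over the prime field. The paper \cite{ESS} closes by asking what can be gained from nonlinearity, either in the code at the source or in the network code.

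A related line of work compares classes of codes in the absence of a wiretapper. Dougherty, Freiling and Zeger \cite{DFZ} showed that linear codes are insufficient when the receivers have different demands. For multicast, nonlinear and vector linear codes can use smaller alphabets than scalar linear codes \cite{LL,DFZ04,EW}. However, since some linear code always has an alphabet of size at most $2t$, such savings are at most logarithmic in the network size when measured in bits per packet.

We show that secrecy changes this picture. For every $k\ge2$ and $\mu\ge1$, we give an explicit network with $O(n\mu^2)$ edges on which ordinary multicast is possible over the binary field. On this network, a nonlinear code achieves rate $k=n-\mu$, with perfect secrecy and no decoding error, using packets of $O(\log n)$ bits. Every linear code that does the same needs packets of $\Omega(\sqrt\mu)$ bits, even if its field, its dimension, its coset code and its network code are all designed together. For $k=2$, the two alphabet sizes are thus $n^{O(1)}$ and at least $2^{\Omega(\sqrt n)}$. To our knowledge, no superpolynomial gap was previously known in this model.

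We obtain two further results. First, for every fixed prime $p$, there are networks on which linear codes of characteristic $p$ use $O(\log n)$ bits, while those of every other characteristic need $\Omega(\sqrt\mu)$ bits. Second, when $k\ge\sqrt\mu$, the $\Omega(\sqrt\mu)$ bound holds for an arbitrary encoder at the source placed on top of a network code with scalar coefficients. All our results concern rate exactly $n-\mu$, perfect secrecy, and randomness at the source only, which is the full-rate setting of \cite{CY,ESS}.

The rest of the paper is arranged as follows. Section~\ref{sec:model} fixes the model. Section~\ref{sec:net} describes the networks and states the main theorem. Section~\ref{sec:design} constructs the codes with short packets, and Section~\ref{sec:lower} bounds the alphabet size of linear codes. Section~\ref{sec:source} treats nonlinear coding at the source. Section~\ref{sec:con} relates the proofs to other work, and Section~\ref{sec:conc} lists open problems.

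\section{Wiretap Network II}\label{sec:model}
Consider an acyclic multicast network with unit capacity edges and min-cut $n=k+\mu$ to each receiver. Let $\A$ be an alphabet of size $q\ge2$, so that a packet has $\log q$ bits. Logarithms are to base $2$, and $[m]=\{1,\dots,m\}$.

The message $S$ is uniform on $\A^k$. The source places a random function of $S$ on its outgoing edges. Every other node places on each outgoing edge a function of the symbols it receives. We write $Z_W$ for the symbols carried by a set $W$ of edges. A code is \emph{secure} if every receiver can recover $S$ and
\begin{equation}\label{eq:sec}
H(S\mid Z_W)=H(S)\quad\text{for all } W\subseteq E \text{ with } |W|\le\mu .
\end{equation}
Thus, throughout the paper, a secure code has the maximum rate $k=n-\mu$.

We call a code \emph{linear} if $\A$ is an abelian group, the source output is a homomorphic image of $S$ and an independent key that is uniform on a finite abelian group, and all other nodes apply homomorphisms. This includes scalar linear codes, vector linear codes with matrix coefficients, the scheme of \cite{SK}, and linear codes over rings and modules.

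In \emph{coset coding} \cite{OW} with a linear code $\mathcal C$, the message selects a coset of $\mathcal C$, and the source transmits a uniformly random word of that coset.

\section{A Family of Wiretap Networks}\label{sec:net}
Our networks contain nodes that must pass on a symbol $h$ but receive it mixed with other symbols. The receivers do not mind the mixing, since they can undo it. The wiretapper, however, can exploit it. The following example shows that the nodes' ability to remove the mixing depends on the characteristic.

\begin{example}[Cancellation in Characteristic Two]\label{ex:two}
Let $z_l=y_l+v$ for $l=1,2,3$, and let $u=h+v+y_1+y_2+y_3$. A node that sees $u,z_1,y_2,y_3$ obtains $h$ by subtraction, and so does a node that sees $u,y_1,z_2,y_3$ or $u,y_1,y_2,z_3$. A node that sees $u,z_1,z_2,z_3$ obtains $h-2v$. All four nodes obtain $h$ exactly when $2v=0$.
\end{example}

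Fix a prime $p$ and integers $k\ge2$ and $\mu\ge1$. Put
\[
n=k+\mu,\qquad L=\Bigl\lfloor\frac{\mu+1}{3p+4}\Bigr\rfloor .
\]
We describe a network $G_p$ by listing certain edges, which we call \emph{symbols}.

The source has $n$ outgoing edges, the \emph{source symbols}, each ending at its own node. One of them is the \emph{hub} $h$. Each \emph{cell} $i\in[L]$ has a source symbol $v_i$ and three \emph{branches} $a=(i,\sigma)$, $\sigma\in[3]$. Each branch $a$ has source symbols $y_{a,1},\dots,y_{a,p+1}$. This accounts for at most $\mu+2$ source symbols. The others, of which there are at least $k-2$, are \emph{idle}.

A \emph{coded symbol} is an edge between two new nodes, whose tail receives one edge from the head of each of its \emph{inputs}. One input is designated as its \emph{pivot}. For each branch $a=(i,\sigma)$, the coded symbols are
\[
\begin{array}{|l|c|l|}
\hline
\text{coded symbol}&\text{pivot}&\text{other inputs}\\
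\hline
z_{a,l},\quad l\in[p+1]&y_{a,l}&v_i\\
u_a&h&v_i,\ y_{a,1},\dots,y_{a,p+1}\\
w_{a,j,i'},\quad 0\le j\le p+1,\ i'\in[L]\setminus\{i\}&v_{i'}&u_a\text{ and the symbols in }U_{a,j}\\
\hline
\end{array}
\]
where
\[
U_{a,0}=\{z_{a,1},\dots,z_{a,p+1}\},\qquad
U_{a,j}=\{z_{a,j}\}\cup\{y_{a,l}:l\ne j\}\quad(j\ge1).
\]

A receiver \emph{reads} a symbol through an edge from the head of that symbol. It reads some coded symbols \emph{in place of} a source symbol if it reads them together with the other $n-1$ source symbols. The receivers are as follows:
\begin{itemize}
\item[R1)] one reads all the source symbols;
\item[R2)] for each coded symbol, one reads it in place of its pivot;
\item[R3)] for each symbol $w_{a,j,i'}$, one reads it in place of $h$;
\item[R4)] for each cell $i$, one reads $u_{(i,1)},u_{(i,2)},u_{(i,3)}$ in place of $v_i$.
\end{itemize}

The network has $O(\mu^2)$ receivers and $O(n\mu^2)$ edges. The binary code $z_{a,l}=y_{a,l}$, $u_a=h+v_i$, $w_{a,j,i'}=v_{i'}+u_a$ delivers all $n$ source symbols to every receiver. Hence the min-cut to each receiver is exactly $n$.

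Let $G_{2,3}$ be obtained from $G_2$ and $G_3$ by identifying their sources. Its min-cuts are again equal to $n$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $k\ge2$, $\mu\ge1$ and $n=k+\mu$. On the network $G_{2,3}$, at rate $k$ and against a wiretapper that observes any $\mu$ edges,
\begin{enumerate}
\item there is a secure code over an alphabet of size $q\le(5n)^{60}$;
\item every linear secure code has $\log q\ge\sqrt\mu/134$.
\end{enumerate}
\end{theorem}

The two parts are proved in the next two sections. We have not optimized the constants.

\section{Secure Code Design}\label{sec:design}
Let $\A$ be an abelian group, and let $\tau=(\tau_1,\tau_2,\tau_3):\A\to\A^3$ be an injective map with $p\,\tau_\sigma(v)=0$ for all $\sigma$ and $v$. The map $\tau$ need not be additive. On $G_p$, let the head of every symbol forward it, and for $a=(i,\sigma)$ put
\begin{equation}\label{eq:code}
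z_{a,l}=y_{a,l}+\tau_\sigma(v_i),\qquad
u_a=h+\tau_\sigma(v_i)+\sum_l y_{a,l},\qquad
w_{a,j,i'}=v_{i'}+u_a-\sum_{e\in U_{a,j}}e .
\end{equation}
As in Example~\ref{ex:two}, the condition $p\,\tau_\sigma=0$ gives
\begin{equation}\label{eq:clean}
w_{a,j,i'}=v_{i'}+h\quad\text{for all } a,j,i'.
\end{equation}
Every receiver recovers all the source symbols; those of type R4 use the injectivity of $\tau$. Moreover, each edge depends only on the hub and on one cell or idle symbol. We next show that such a structure can be secured over a small field.

\subsection{The Coset Code}
Partition $N$ coordinates into \emph{blocks} of size at most $\rho$. Let $q_0>N$ be a prime power and let $1\le d\le N$. We use the following property of linearized Reed--Solomon codes \cite{MP}, \cite[Cor.~2 and Prop.~1]{MPK}. There is an $N\times d$ matrix $K_0$ over $\F_{q_0^\rho}$ such that $AK_0$ is invertible whenever $A$ is a $d\times N$ matrix of rank $d$ over $\F_{q_0}$ each of whose rows is supported on one block.

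Suppose that one block, of size at most two, is designated as the \emph{hub block}. Call a vector in $\F_{q_0}^N$ \emph{local} if it is supported on the hub block and at most one other block.

\begin{lemma}\label{lem:hub}
There is an $[N,d]$ code over $\K=\F_{q_0^{3\rho}}$ with the following property. If $X$ is uniform on any one of its cosets, and $C$ is a matrix with at most $d$ rows, all local, then $CX$ is uniform on the column space of $C$ over $\K$.
\end{lemma}
\begin{IEEEproof}
Choose $\theta\in\K$ of degree $3$ over $\F_{q_0^\rho}$. Let $K$ be obtained from $K_0$ by multiplying its hub rows by $\theta$, and take the code spanned by the columns of $K$. By deleting dependent rows of $C$ and appending unit vectors, we may assume that $C$ has $d$ independent rows. It then suffices to show that $CK$ is invertible.

Choose a basis of the row space of $C$ in two parts. The first is a basis of the vectors in that space that are supported on the hub block. The second consists of rows of $C$ whose parts outside the hub block are independent. Multiply this basis by $K$, and divide the rows of the first part by $\theta$. The result has the form $AK_0+\theta BK_0$. Here $A$ has rank $d$ and each of its rows is supported on one block, while $B$ is supported on the hub columns and so has rank at most two. The determinant is therefore a polynomial in $\theta$ over $\F_{q_0^\rho}$, of degree at most two, with constant term $\det(AK_0)\ne0$. By the choice of $\theta$, it is nonzero.
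\end{IEEEproof}

For the source symbols of $G_p$, we use the following blocks: the hub block $\{h\}$; for each cell, $v_i$ together with the $y$ symbols of its first branch; the $y$ symbols of each remaining branch; and each idle symbol by itself. These have size at most $p+2$.

Apply Lemma~\ref{lem:hub} with $N=n$, $d=\mu$, $\rho=p+2$, and $q_0$ the least power of $p$ exceeding $n$. Take $\A=\K$ and $\tau(v)=(v,0,0)$. By \eqref{eq:code} and \eqref{eq:clean}, every coding vector is local. Under coset coding, the law of any $\mu$ symbols is then the same for all messages. We have proved the following.

\begin{theorem}\label{th:char}
The network $G_p$ has a scalar linear secure code over a field of characteristic $p$ with at most $(pn)^{3p+6}$ elements.
\end{theorem}

\subsection{The Nonlinear Code}
We now serve $G_2$ and $G_3$ with a single alphabet. For $p=2,3$, let $q_p$ be the least power of $p$ exceeding $2n$, and put
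\[
\K_p=\F_{q_p^{15}},\qquad \A=\K_2^2\times\K_3^2 .
\]
Then $|\A|\le(24n^2)^{30}\le(5n)^{60}$.

Consider $G_p$, and let $\bar p$ be the other one of the primes $2$ and $3$. Write an element of $\A$ as $v=(v',v'')$, where $v'\in\K_p^2$ and $v''=(v''_1,v''_2)\in\K_{\bar p}^2$. Since $q_{\bar p}\le6n<q_p^2$, there is an injection $\iota:\K_{\bar p}\to\K_p^2$. We use the network code \eqref{eq:code} with
\begin{equation}\label{eq:tau}
\tau_1(v)=(v',0),\qquad \tau_2(v)=(\iota(v''_1),0),\qquad \tau_3(v)=(\iota(v''_2),0).
\end{equation}
The map $\iota$ is the only nonlinear operation in the code.

The source splits the message as $S=(S',S'')\in\K_p^{2k}\times\K_{\bar p}^{2k}$. It encodes the two parts by coset coding, with independent keys, into $X'\in\K_p^{2n}$ and $X''\in\K_{\bar p}^{2n}$. Both codes come from Lemma~\ref{lem:hub} with $N=2n$, $d=2\mu$ and $\rho=5$. The two coordinates of $h$ form the hub block, and every other block listed above appears twice, once for each coordinate. Since the receivers recover $(X',X'')$, they recover $S$.

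Secrecy needs an argument, because the first component of a symbol may reveal information about $X''$. The point is that each branch carries only half of $v''$, and the wiretapper can extract these halves only by spending taps on redundant information about $X''$.

\begin{lemma}\label{lem:secret}
For this code, any $\mu$ edges of $G_p$ are independent of $S$.
\end{lemma}
\begin{IEEEproof}
Every edge carries a copy of a symbol, so we consider a set $W$ of at most $\mu$ symbols. Let $\Lambda$ and $C$ be the $0$--$1$ matrices of their coding vectors, read from \eqref{eq:code} and \eqref{eq:clean}, when $\tau(v)$ is replaced by $(0,0,0)$ and by $(v,0,0)$, respectively. For a branch $a$, let $\epsilon_a\in\{0,1\}^W$ indicate the symbols $z_{a,l}$ and $u_a$ that lie in $W$. The two components of the observation are
\begin{equation}\label{eq:view}
Z''_W=\Lambda X'',\qquad
Z'_W=CX'+\sum_{a=(i,\sigma),\ \sigma\ge2}\epsilon_a\,\iota(v''_{i,\sigma-1}).
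\end{equation}
Let $\mathcal V$ be the column space of $C$ over $\F_p$. Let $\nu=|W|-\rank\Lambda$, with the rank taken over $\F_{\bar p}$. We claim that there is a set $D$ of branches such that
\begin{equation}\label{eq:claim}
|D|\le2\nu,\qquad \epsilon_a\in\mathcal V\ \text{ for every } a=(i,\sigma)\notin D\text{ with }\sigma\ge2 .
\end{equation}

By the \emph{rows of} $a$ we mean the symbols $y_{a,l},z_{a,l},u_a$ that lie in $W$. We distinguish three kinds of branches:
\begin{itemize}
\item $a$ is \emph{doubled} if $W$ contains both $y_{a,l}$ and $z_{a,l}$ for some $l$;
\item $a$ is \emph{closed} if it is not doubled, and $W$ contains $u_a$ and one of $y_{a,l},z_{a,l}$ for every $l$;
\item $a$ is \emph{open} otherwise.
\end{itemize}
We say that the hub is \emph{visible} if $W$ contains $h$, or contains some $v_i$ together with a symbol whose pivot is $v_i$.

The rows of an open branch $a$ are linearly independent on the columns $y_{a,l}$, and these columns of $C$ vanish on all other rows. Hence $\mathcal V$ contains every vector supported on the rows of open branches.

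Suppose that there are $n_1$ doubled and $n_2$ closed branches. A doubled branch has two equal rows in $\Lambda$. A closed branch has a combination of its rows in $\Lambda$ that equals the coding vector of $h$. If the hub is visible, so do the rows that belong to no branch. These sets of rows are disjoint. Consequently $\nu\ge n_1+n_2-1$, and $\nu\ge n_1+n_2$ if $n_2=0$ or the hub is visible. The set $D$ of all doubled and closed branches therefore satisfies \eqref{eq:claim}, except possibly when $n_1=0$, $n_2=1$ and the hub is not visible.

In that case we take $D=\emptyset$. Let $a=(i,\sigma)$ be the closed branch. If $\sigma=1$, there is nothing to check, so let $\sigma\ge2$. Define $x$ by setting $h=1$, setting $v_{i'}=-1$ whenever $W$ contains a symbol with pivot $v_{i'}$, and setting all other coordinates to zero. Since the hub is not visible, $Cx$ vanishes on the rows that belong to no branch. On the rows of $a$, it is the unit vector at $u_a$. All other branches are open, so this unit vector lies in $\mathcal V$. Together with the columns $y_{a,l}$, it spans all vectors supported on the rows of $a$. Thus $\epsilon_a\in\mathcal V$, and \eqref{eq:claim} is proved.

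Now condition on $(S,X'')$. By Lemma~\ref{lem:hub}, $CX'$ is uniform on $\mathcal V\otimes\K_p^2$. By \eqref{eq:claim}, the terms of \eqref{eq:view} with $a\notin D$ lie in this space and do not affect the law of $Z'_W$. Hence the conditional law of $Z_W$ depends only on
\[
Y=\bigl(\Lambda X'',\ (v''_{i,\sigma-1})_{(i,\sigma)\in D,\ \sigma\ge2}\bigr).
\]
The variable $Y$ is determined by at most $2\rank\Lambda+|D|\le2|W|\le2\mu$ local linear forms in $X''$. By Lemma~\ref{lem:hub}, its law is the same for all messages. The same is then true of $Z_W$.
\end{IEEEproof}

On $G_{2,3}$, the source runs these codes on $G_2$ and $G_3$ with independent keys. Given $S$, the wiretapper's observations in the two parts are independent, and by Lemma~\ref{lem:secret} neither law depends on $S$. This gives \eqref{eq:sec} and proves the first part of Theorem~\ref{th:main}.

\section{Linear Code Alphabet Size}\label{sec:lower}
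In this section, we show that a linear code in the wrong characteristic cannot achieve the cancellation \eqref{eq:clean}. Each cell then influences all the others, and the wiretapper can choose among so many patterns of influence that one of them breaks a code with short packets.

\subsection{Consequences of Full Rate}
Fix any secure code on $G_p$, linear or not, and let $X\in\A^n$ be the vector of source symbols. Every symbol is a function of $X$. Call a set $B$ of $n$ symbols a \emph{basis} if $X\mapsto Z_B$ is a bijection of $\A^n$. The next lemma is a nonlinear form of the rank condition of \cite{ESS}.

\begin{lemma}\label{lem:tight}
The vector $X$ is uniform, and $S=f(X)$ for some function $f$. If $W$ consists of $\mu$ symbols of a basis, then $X\mapsto(f(X),Z_W)$ is a bijection. The symbols read by any receiver determine $X$.
\end{lemma}
\begin{IEEEproof}
Receiver R1 gives $S=f(X)$. For any set $W$ of $\mu$ source symbols,
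\[
k\log q=H(S\mid Z_W)\le H(X\mid Z_W)\le k\log q .
\]
Hence the other $k$ source symbols are uniform given $Z_W$. Each source symbol is therefore uniform given all the others, and so $X$ is uniform.

If $W$ consists of $\mu$ symbols of a basis, then $Z_W$ is uniform and independent of $S$. Thus $(S,Z_W)$ takes all $q^n$ values, which gives the bijection. Finally, the symbols read by a receiver determine $S$ and include at least $n-1\ge\mu$ source symbols, so they determine $X$.
\end{IEEEproof}

It follows that $f^{-1}(s)$, punctured to $\mu+2$ coordinates, is a code with $q^\mu$ words and distance at least $3$. The sphere-packing bound then gives $q\ge\mu+1$. For $k\le\mu^{O(1)}$, the packet length of our nonlinear code is therefore optimal up to a constant factor.

We will use the following bases. Take a rooted forest on a set of cells. To some of its cells, including every cell that has a child, assign a pair $(a,j)$, where $a$ is a branch of that cell and $0\le j\le p+1$. Starting from the set of source symbols,
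\begin{enumerate}
\item for each assigned pair $(a,j)$, replace $y_{a,1},\dots,y_{a,p+1}$ by $U_{a,j}$;
\item for each cell $i'$ whose parent has the pair $(a,j)$, replace $v_{i'}$ by $w_{a,j,i'}$.
\end{enumerate}
By Lemma~\ref{lem:tight} and the receivers R2, each coded symbol is a bijective function of its pivot when the other source symbols are fixed. Working from the roots downward, we can therefore recover all the replaced source symbols. The resulting set is a basis, which we call a \emph{forest basis}.

\subsection{Influence Between Cells}
Assume now that $\A$ is an abelian group and that all nodes other than the source apply homomorphisms. Write $e(x)$ for the value of a symbol $e$ when $X=x$.

For $a=(i,\sigma)$ and $\xi\in\A$, let $x_{a,j}(\xi)\in\A^n$ be the vector that has $v_i=\xi$, vanishes outside $\{v_i,y_{a,1},\dots,y_{a,p+1}\}$, and makes every symbol of $U_{a,j}$ zero. It exists and is unique because $z_{a,l}$ is bijective in $y_{a,l}$. It is additive in $\xi$.

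\begin{lemma}\label{lem:leak}
Let $i$ be a cell and let $p\xi\ne0$. There are a branch $a$ of $i$ and an index $j$ such that $w_{a,j,i'}(x_{a,j}(\xi))\ne0$ for every cell $i'\ne i$.
\end{lemma}
\begin{IEEEproof}
Let $x^*$ have $v_i=p\xi$ and all other coordinates zero. By Lemma~\ref{lem:tight} and R4, we have $u_a(x^*)\ne0$ for some branch $a$ of $i$. For $j\ge1$, the vector $x_{a,j}(\xi)$ agrees with $x_{a,0}(\xi)$ at $y_{a,j}$ and vanishes at the other $y$ coordinates. Hence
\[
x^*=\sum_{j=1}^{p+1}x_{a,j}(\xi)-x_{a,0}(\xi),
\]
and so $u_a(x_{a,j}(\xi))\ne0$ for some $j\ge0$.

Write $w_{a,j,i'}=Pv_{i'}+Qu_a+Q'(U_{a,j})$, where $P,Q,Q'$ are homomorphisms. By R3, this symbol is bijective in $h$. Since $h$ enters only through $u_a$, the map $Q:\A\to\A$ is bijective. Therefore $w_{a,j,i'}(x_{a,j}(\xi))=Qu_a(x_{a,j}(\xi))\ne0$.
\end{IEEEproof}

If the wiretapper observes that $w_{a,j,i'}$ is zero, a nonzero value in cell $i$ must be offset by a nonzero value in cell $i'$. The latter can be passed on to further cells in the same way. We analyze this process abstractly.

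\subsection{Two Trees of Equal Weight}
Suppose that each of $L$ cells has a finite nonempty set of \emph{states}. Each state $s$ has a \emph{weight} $c(s)$ in an abelian group $\Gamma$, and a designated \emph{child} $s[i]$ among the states of every other cell $i$. A \emph{tree} is a rooted tree whose vertices are states of distinct cells, and in which every vertex other than the root is a designated child of its parent. Its weight $c(T)$ is the sum of the weights of its vertices.

\begin{lemma}\label{lem:trees}
If $|\Gamma|\le2^g$ for an integer $g\ge1$, and $L\ge145g^2$, then there are two trees that have equal weight and no cell in common.
\end{lemma}
\begin{IEEEproof}
Let $s$ be a state and $A$ a set of cells not containing the cell of $s$. Let $\Sigma_A(s)$ be the set of values $c(T)-c(s)$, over all trees $T$ with root $s$ whose other vertices lie in cells of $A$. For $0\le\ell\le8g$, define
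\[
\phi_\ell=\min_{s,M}\ \E_A\log|\Sigma_A(s)| .
\]
Here $M$ ranges over the sets of $128g^2+2\ell$ cells not containing the cell of $s$, and $A$ is a uniformly random subset of $M$ of size $2\ell$. Such sets $M$ exist because $128g^2+16g<L$. Since $\phi_0=0$ and $\phi_{8g}\le g$, there is an $\ell<8g$ with $\phi_{\ell+1}\le\phi_\ell+1/8$.

Take $s$ and $M$ attaining $\phi_{\ell+1}$. By averaging, there are distinct $i_1,i_2\in M$ such that, for a uniformly random subset $A$ of $M'=M\setminus\{i_1,i_2\}$ of size $2\ell$, the set $\Sigma^*_A=\Sigma_{A\cup\{i_1,i_2\}}(s)$ satisfies
\[
\E\log|\Sigma^*_A|\le\phi_\ell+1/8 .
\]
For $b=1,2$, put $s_b=s[i_b]$ and $c_b=c(s_b)$. We can attach to $s$ a tree rooted at one of $s_1,s_2$, with or without the other as a leaf. Hence $\Sigma^*_A$ contains the four sets
\begin{equation}\label{eq:four}
c_1+\Sigma_A(s_1),\quad c_1+c_2+\Sigma_A(s_1),\quad
c_2+\Sigma_A(s_2),\quad c_1+c_2+\Sigma_A(s_2).
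\end{equation}
Let $\delta_b=\log(|\Sigma^*_A|/|\Sigma_A(s_b)|)\ge0$. The definition of $\phi_\ell$, applied to $s_b$ and $M'$, gives $\E\delta_b\le1/8$. Each of the two translates of $\Sigma_A(s_b)$ misses a fraction $1-2^{-\delta_b}\le\delta_b$ of $\Sigma^*_A$. So the sets \eqref{eq:four} have a common point unless $2\delta_1+2\delta_2\ge1$, which by Markov's inequality has probability at most $1/2$. Call $A$ \emph{good} if they have a common point.

Since $8g\cdot2\ell\le|M'|$, we can choose at random $8g$ pairwise disjoint subsets of $M'$, each uniform of size $2\ell$. On average, at least $4g\ge2g+2$ of them are good. Fix pairwise disjoint good sets $A_1,\dots,A_{2g+2}$, which are all empty if $\ell=0$. Subtracting $c_1+c_2$ from a common point of \eqref{eq:four}, we obtain elements $\gamma_r$ with
\begin{equation}\label{eq:switch}
\gamma_r,\ \gamma_r+c_2\in\Sigma_{A_r}(s_1),\qquad
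\gamma_r,\ \gamma_r+c_1\in\Sigma_{A_r}(s_2).
\end{equation}

There are at least $2^{g+1}>|\Gamma|$ subsets of $[2g+2]$ of size $g+1$, so two of them have the same sum of the $\gamma_r$. Removing their common elements leaves disjoint nonempty sets $P_1,P_2$ with
\[
\sum_{r\in P_1}\gamma_r=\sum_{r\in P_2}\gamma_r=:\gamma .
\]
For each $r\in P_1$, use \eqref{eq:switch} to attach below $s_1$ vertices from $A_r$ of total weight $\gamma_r$, except that for one $r$ we use the weight $\gamma_r+c_2$. Do the same with $P_2$ and $s_2$, using $\gamma_r+c_1$ once. The two trees have no cell in common, and both have weight $c_1+c_2+\gamma$.
\end{IEEEproof}

\subsection{The Lower Bound}
\begin{theorem}\label{th:lower}
If $G_p$ has a linear secure code over an alphabet whose size $q$ is not a power of $p$, then
\[
\log q\ge\frac1{37}\sqrt{\frac{\mu}{3p+4}} .
\]
\end{theorem}
\begin{IEEEproof}
The source encoder is a homomorphism onto $\A^n$, so the function $f$ of Lemma~\ref{lem:tight} is a homomorphism. Let $J$ be a set of $k-2$ idle symbols, and let $\A^J$ be the group of vectors supported on $J$. By Lemma~\ref{lem:tight}, $f$ is injective on $\A^J$. Hence $\Gamma=\A^k/f(\A^J)$ has $q^2$ elements.

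The states of cell $i$ are the pairs $s=(i,\xi)$, where $\xi\ne0$ has order prime to $p$. Such elements exist because $q$ is not a power of $p$. For each state, fix a pair $(a,j)$ given by Lemma~\ref{lem:leak}. Put $x(s)=x_{a,j}(\xi)$, and let $c(s)$ be the class of $f(x(s))$ in $\Gamma$.

For $i'\ne i$, let $\xi'$ be the unique value that, inserted into $x(s)$ at the coordinate $v_{i'}$, makes $w_{a,j,i'}$ zero. By Lemma~\ref{lem:leak}, $\xi'\ne0$. Its order is prime to $p$, since it is the image of $\xi$ under a homomorphism. We put $s[i']=(i',\xi')$.

Let $g=\lceil2\log q\rceil$, and suppose that $L\ge145g^2$. Take the trees $T_1,T_2$ of Lemma~\ref{lem:trees} and set
\[
x=\sum_{s\in T_1}x(s)-\sum_{s\in T_2}x(s).
\]
Since $c(T_1)=c(T_2)$, we can change $x$ on $J$ so that $f(x)=0$. The vector $x$ is nonzero, because the trees have no cell in common.

Form the forest basis of $T_1\cup T_2$, assigning to each cell the pair fixed for its state. Remove from it the set $J$ and the symbols $v_i$ of the two roots. This leaves a set $W$ of $\mu$ symbols, all of which vanish at $x$:
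\begin{itemize}
\item the source symbols that were not replaced lie outside the support of $x$;
\item the symbols of each $U_{a,j}$ vanish by the definition of $x(s)$;
\item each $w_{a,j,i'}$ vanishes by the choice of $\xi'$, since a parent and its child enter $x$ with the same sign.
\end{itemize}
Thus $x$ and $0$ have the same image under $X\mapsto(f(X),Z_W)$, contrary to Lemma~\ref{lem:tight}.

It follows that $L<145g^2$, and hence $\mu<145(3p+4)g^2$. Since $g\le3\log q$ and $3\sqrt{145}<37$, the bound follows.
\end{IEEEproof}

A linear secure code on $G_{2,3}$ restricts to linear secure codes on $G_2$ and $G_3$, and $q$ cannot be a power of both $2$ and $3$. As $37\sqrt{13}<134$, this proves the second part of Theorem~\ref{th:main}.

Theorems~\ref{th:char} and~\ref{th:lower} also separate the characteristics from one another. On $G_3$, for example, a scalar code of characteristic three uses $O(\log n)$ bits per packet, while every scalar or vector linear code of characteristic two needs $\Omega(\sqrt\mu)$ bits.

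\section{Nonlinear Coding at the Source}\label{sec:source}
The code of Section~\ref{sec:design} is linear at the source and nonlinear inside the network. We now consider the opposite arrangement. The packets lie in $\A=\F^m$ for a finite field $\F$, and all nodes other than the source combine them with scalar coefficients from $\F$. The source encoder and the decoders are arbitrary.

\begin{theorem}\label{th:source}
Suppose that $G_p$ has a secure code of this form, and that the characteristic of $\F$ is not $p$. Then $q>2^{g-2}/g$ for every integer $g$ with $2\le g\le\min\{k,\sqrt L\}$. In particular, if $k\ge\sqrt\mu$, every secure code of this form on $G_{2,3}$, over any finite field, has $\log q=\Omega(\sqrt\mu)$.
\end{theorem}
\begin{IEEEproof}
Choose $g$ disjoint groups of cells, each consisting of a root and $g-1$ leaves, and a set $J$ of $k-g$ idle symbols. Assign to each root a pair $(a,j)$ given by Lemma~\ref{lem:leak} for some nonzero element of $\A$. Since all coefficients are scalars, the $l$th leaf $i'$ of this root has a scalar $\beta_l\ne0$ such that, for every $\xi$, inserting $v_{i'}=\beta_l\xi$ into $x_{a,j}(\xi)$ makes $w_{a,j,i'}$ zero.

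For the $r$th group, define an injective homomorphism $\Phi_r:\A^g\to\A^n$ as follows. The vector $\Phi_r(\xi_0,\dots,\xi_{g-1})$ is $x_{a,j}(\xi_0)$ with $\beta_l\xi_l$ inserted at the $v$ coordinate of the $l$th leaf. For $B\subseteq[g-1]$, let $D_B\subseteq\A^g$ be the subgroup on which $\xi_l=\xi_0$ for $l\in B$ and $\xi_l=0$ for $l\in[g-1]\setminus B$. Consider the subgroups
\begin{equation}\label{eq:kernels}
\A^J+\Phi_r(\A^g)\qquad\text{and}\qquad \A^J+\sum_{r=1}^g\Phi_r(D_{B_r}).
\end{equation}
Each is the kernel of $\mu$ symbols of a forest basis. For the first, take the forest consisting of the $r$th root alone, and remove $J$ and the $g$ symbols $v_i$ of that group. For the second, join each root to its leaves in $B_r$, and remove $J$ and the symbols $v_i$ of the roots. Fix a message $s$. By Lemma~\ref{lem:tight}, $I=f^{-1}(s)$ meets every coset of each subgroup \eqref{eq:kernels} exactly once.

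Choose a character $\chi$ of $\A^n$ with probability $|\sum_{x\in I}\chi(x)|^2/(q^n|I|)$. By the orthogonality relations, this is a probability distribution and
\[
\E\chi(x)=|I\cap(I+x)|/|I| .
\]
This expectation vanishes at every nonzero $x$ in a subgroup \eqref{eq:kernels}, so the restriction of $\chi$ to any such subgroup is uniform. Also, $\chi$ is trivial with probability $q^{-k}$. Now condition on $\chi$ being trivial on $\A^J$. Then $\chi$ is trivial with probability $q^{-g}\le1/4$, and each $\chi\circ\Phi_r=(\chi_0,\dots,\chi_{g-1})$ is a uniform character of $\A^g$.

The character $\chi$ is trivial on $\Phi_r(D_B)$ exactly when $\chi_0\prod_{l\in B}\chi_l=1$. For fixed $r$, these $2^{g-1}$ events are pairwise independent and have probability $1/q$. By Chebyshev's inequality, the probability that none occurs is at most $q/2^{g-1}$.

If $gq\le2^{g-2}$, the union bound gives a nontrivial character $\chi$, of positive probability, that is trivial on a subgroup of the second kind in \eqref{eq:kernels}. Since $I$ meets each coset of that subgroup once, $\sum_{x\in I}\chi(x)=0$. So $\chi$ has probability zero, a contradiction. For the last statement, choose $p\in\{2,3\}$ different from the characteristic of $\F$ and take $g=\lfloor\sqrt L\rfloor$.
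\end{IEEEproof}

\section{Connections with Other Work}\label{sec:con}
\subsection{Coset Coding and Universal Schemes}
It was shown in \cite{ESS} that the linear schemes of \cite{CY,Feldman} can be described, without loss, as a coset code followed by a linear network code. Theorem~\ref{th:main} shows that this whole class can be far from optimal in packet length. Theorem~\ref{th:source} shows that, for $k\ge\sqrt\mu$ and scalar network codes, replacing the coset code by any other outer code does not repair the loss. In the other direction, the scheme of \cite{SK}, applied to the binary code of Section~\ref{sec:net}, secures $G_{2,3}$ with $n$-bit packets. For $k=2$, the best linear packet length on $G_{2,3}$ thus lies between $\sqrt\mu/134$ and $\mu+2$.

\subsection{Insufficiency of Linear Codes}
The cancellation in Example~\ref{ex:two} is a relative of the Fano configuration, and the idea of joining two networks that favor different characteristics is due to \cite{DFZ}. Combinations of codes over different fields have also been used in secret sharing \cite{BI} and index coding \cite{LS}. In \cite{DFZ}, the cancellations are enforced by receivers that want only some of the messages. Multicast receivers cannot enforce them, since a generic linear code satisfies them all. What is new here is that secrecy with short packets enforces the cancellations instead.

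Nonlinearity is known to matter in other wiretap models. Secure unicast in more general models is as hard as multiple unicast \cite{HHLK}. Hayashi and Cai \cite{HC} found a nonlinear code that achieves imperfect secrecy, against a restricted wiretapper on a relay network, where scalar linear codes do not. Our result concerns the basic model, in which linear codes are optimal in rate.

\subsection{Maximally Recoverable Codes}
The proof of Theorem~\ref{th:source} adapts the random hyperplane argument of Gopi, Guruswami and Yekhanin \cite{GGY}, with a random character in place of the hyperplane. Lemma~\ref{lem:trees} resembles the theorem of Kane, Lovett and Rao \cite{KLR} on cycles of weight zero in labeled complete bipartite graphs. In our setting, however, the weight of a cell depends on how it is reached, and steps cannot be reversed. The idea of following a growing quantity until it stalls is borrowed from the entropy method for random walks \cite{KV}, and sets reachable through a random subset of the available resources are used in \cite{ABSZZ}.

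\section{Conclusion}\label{sec:conc}
We compared linear and nonlinear codes for perfectly secure multicast at the maximum rate. For every rate $k\ge2$, we constructed networks of polynomial size on which a single nonlinear operation, a change of representation between two fields, reduces the packet length from $\Omega(\sqrt\mu)$ to $O(\log n)$ bits. This answers the question of \cite{ESS} for nonlinearity in the network code.

Several problems remain open. We do not know whether $\sqrt\mu$ can be replaced by $\mu$, or whether a similar gap exists for $k=1$. Our lower bounds use the full rate in an essential way, and it would be interesting to find a gap that survives a small loss of rate. Finally, it remains to decide whether, on other networks, nonlinearity at the source alone can give a comparable saving.

\end{document}
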